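\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title{Which Fairness Constraints Admit Good Fairlets?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider clustering with several, possibly overlapping, protected attributes, where every cluster must reproduce prescribed statistics exactly. Such a rule gives each point a label in an abelian group and asks that the labels in each cluster sum to zero. Its fairlets are the minimal zero-sum sets.

Assuming $\mathrm{P}\neq\mathrm{NP}$, we determine for every fixed rule of this kind and every $\ell_p$ objective whether fair clustering has a constant-factor approximation. For $k$-median it always does. For $k$-center it does if and only if the \emph{subspaces} spanned by the fairlets generate a distributive lattice. For $k$-means, and for every $1<p<\infty$, it does if and only if the \emph{subgroups} generated by the fairlets generate a distributive lattice.

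For example, two binary attributes can always be balanced within a constant factor of the optimum. Balancing three makes $k$-center NP-hard to approximate within $n^{\Omega(1/\log\log n)}$.
\end{abstract}

\section{Introduction}

Automated systems sort people into groups and then treat the groups differently: they receive different offers, prices and services. Under the doctrine of \emph{disparate impact}~\cite{Feldman}, hiding a protected attribute from such a system is not enough. The groups themselves should reflect the population.

Chierichetti, Kumar, Lattanzi and Vassilvitskii~\cite{CKLV} brought this requirement to clustering. For one binary attribute, they showed that fairness can be handled in a preprocessing step. The input is cut into minimal fair sets, called \emph{fairlets}, and an ordinary algorithm then clusters the fairlets. They closed by asking about protected classes with more values, noting that even the definition of fairness is then unclear.

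There are indeed many possible definitions. A person has a gender, an age bracket and an income all at once, and one may wish to preserve any collection of their marginals and averages. We therefore ask the question for all such definitions together: \emph{for which of them can good fairlets be found efficiently?}

An example shows what the answer depends on. Take a long chain of red--blue pairs. If each red point is re-paired with the next blue point, a surplus of red travels from one end of the chain to the other, although no point moves far. The chain acts as a wire. With several attributes there are several kinds of fairlets, and a wire made of one kind carries only the imbalances that its own points can express. Sometimes the imbalances split into independent commodities, each wire carrying a subset of them, and the problem resembles network flow. When they do not, a junction of three wires can copy a value, and the problem encodes arbitrary linear equations. We show that nothing lies between these two cases.

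\para{Our contributions}
We fix a rule, described by labels that must sum to zero in every cluster, and never allow it to be violated. Each kind of fairlet generates a subgroup and spans a subspace. We call the rule \emph{distributive} if these subgroups generate a distributive lattice under sum and intersection, and \emph{weakly distributive} if the subspaces do. We prove the following.
\begin{itemize}
\item[(i)] Fair $k$-median has a constant-factor approximation for every rule (Theorem~\ref{thm:median}).
\item[(ii)] Fair $k$-center has one for every weakly distributive rule (Theorem~\ref{thm:center}). For every other rule it is NP-hard to approximate within $n^{\Omega(1/\log\log n)}$ (Theorem~\ref{thm:hardcenter}).
\item[(iii)] Fair $k$-means, like every $\ell_p$ objective with $1<p<\infty$, has one for every distributive rule (Theorem~\ref{thm:means}). For every other rule it is NP-hard to approximate within any constant (Theorem~\ref{thm:hardmeans}).
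\item[(iv)] The three tractable classes are different, and natural rules lie on both sides of the boundary (Section~\ref{sec:examples}).
\end{itemize}
The approximation ratios depend on the rule and can be large. We have not tried to optimize them.

\para{Related work}
For disjoint groups with exact proportions there is only one kind of fairlet. In that case R\"osner and Schmidt~\cite{RS} and Bercea et al.~\cite{Bercea} approximate $k$-center within absolute constants, and B\"ohm et al.~\cite{Bohm} also treat $k$-median and $k$-means when the groups have equal sizes. Vakilian~\cite{Vakilian} gives an $O(\log k)$-approximation for $k$-median under pairwise ratio constraints on disjoint groups.

For overlapping groups, Bera et al.~\cite{Bera} obtain constant factors but violate the constraints additively. Bandyapadhyay, Fomin and Simonov~\cite{BFS} avoid violations in time exponential in $k$. The closest positive result is by Dai, Makarychev and Vakilian~\cite{DMV}, who give an $O(\log k)$-approximation for $k$-median under arbitrary constraints on a fixed number of groups. Their constraints may be part of the input, but their tree embeddings do not apply to $k$-center or $k$-means. The closest negative result is the $n^{1-\epsilon}$ hardness of pairwise fair $k$-median with overlapping groups~\cite{Pairwise}, in which the number of groups grows with the input. Our lower bounds hold for fixed rules. We know of no earlier classification.

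Several of our tools are borrowed. Combining a linear program with a system of integer equations is familiar from promise constraint satisfaction~\cite{BGWZ}. Our copying gadget is in the spirit of von Staudt's constructions in projective geometry. Other sources are cited where they are used.

\section{Preliminaries}

Let $X$ be a set of $n$ points in a metric space with distance $d$. Several points may share a location. Write $B(x,r)$ for the points within distance $r$ of $x$. A \emph{$k$-clustering} chooses at most $k$ centers in $X$ and assigns each point $x$ to a center $c(x)$. Its cost is the $\ell_p$ norm of the distances $d(x,c(x))$. The cases $p=1,2,\infty$ are $k$-median, $k$-means and $k$-center.

\begin{definition}[Rule]
A \emph{rule} is a finite subset $A$ of a finitely generated abelian group $\Gamma$. Each point $x$ has a \emph{label} $a(x)\in A$. A set $Y$ is \emph{fair} if $\sum_{x\in Y}a(x)=0$, and a clustering is fair if all its clusters are.
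\end{definition}

To require that each group $g$ form a given rational share $\pi_g$ of every cluster, use the label $(\mathbf 1[x\in g]-\pi_g)_g$. The groups may overlap. Prescribed averages and divisibility conditions are expressed in the same way.

We assume that $X$ is fair, since otherwise there is no solution. The rule and $p$ are fixed, and hidden constants depend on them alone. For $g\in\Gamma$, let $\bar g$ be its image in $\Gamma\otimes\R\cong\R^m$.

\paragraph{Fairlets and their spans.}
A \emph{fairlet} is a minimal nonempty fair set, and its \emph{type} is its multiset of labels. By Dickson's lemma there are finitely many types. Let $b$ be the largest size of a fairlet. Every fair set can be split into fairlets greedily, in polynomial time.

For a type $\tau$, let $H_\tau$ be the subgroup generated by its labels, and let $V_\tau\subseteq\R^m$ be the span of their images. The negative of a label in $\tau$ is the sum of the remaining ones. Hence every element of $H_\tau$ is a sum of labels of $\tau$.

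\begin{definition}[Distributivity]
Let $\LL$ be the closure of $\{0\}$ and the subgroups $H_\tau$ under $+$ and $\cap$. The rule is \emph{distributive} if
\begin{equation}\label{eq:dist}
U\cap(U'+U'')=(U\cap U')+(U\cap U'')
\end{equation}
for all $U,U',U''\in\LL$. It is \emph{weakly distributive} if \eqref{eq:dist} holds for their spans in $\R^m$.
\end{definition}

Taking spans commutes with sums and intersections of subgroups. So distributive rules are weakly distributive, and the weak property depends only on the subspaces $V_\tau$. A distributive lattice with $T$ generators has at most $2^{2^T}$ elements, so both properties are decidable.

In a finite distributive lattice of subgroups or subspaces containing $\{0\}$, call a nonzero member \emph{irreducible} if it is not a sum of smaller members. Every member is the sum of the irreducibles it contains. List the irreducibles as $J_1,\dots,J_s$, so that $J_i\subsetneq J_k$ implies $i<k$. Let $M_k$ be the sum of all members that do not contain $J_k$. Thus $J_i\subseteq M_k$ for $i<k$. The next lemma is standard.

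\begin{lemma}\label{lem:lattice}
The member $J_k\cap M_k$ is a sum of irreducibles $J_i\subseteq J_k$ with $i<k$. For a weakly distributive rule, $\R^m$ has a rational basis $v_1,\dots,v_m$ such that each $V_\tau$ is spanned by a subset of it.
\end{lemma}
\begin{proof}
By \eqref{eq:dist}, $J_k\cap M_k$ is a sum of members smaller than $J_k$, which gives the first claim. In the lattice of spans, choose a rational complement $C_k$ of $J_k\cap M_k$ in $J_k$. The sum of the $C_k$ is direct, since $C_1+\dots+C_{k-1}\subseteq M_k$ and $C_k\cap M_k=\{0\}$. By induction, each member $U$ is the sum of those $C_k$ with $J_k\subseteq U$. Take bases of the $C_k$ and extend their union to a basis.
\end{proof}

\paragraph{Flows and forests.}
A \emph{flow} assigns a group element to each edge of an arbitrarily oriented multigraph. Its \emph{divergence} at a vertex is the outflow minus the inflow. We use two facts about forests.
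\begin{itemize}
\item[(F1)] Given nonnegative edge costs and vertex labels in an abelian group with total zero, the cheapest forest whose components all sum to zero can be $2$-approximated. This is the theorem of Goemans and Williamson~\cite{GW}, because the indicator of having nonzero sum is a proper function.
\item[(F2)] A tree in a metric space can be replaced by a tree of maximum degree $3$ on the same vertices, each edge being replaced by one at most twice as long. To do so, sort the children of each vertex by distance from it, and replace the star by a path in that order.
\end{itemize}

\section{Fairlet decomposition and fair clustering}

A \emph{fairlet decomposition} is a partition of $X$ into fairlets. Its \emph{cost} is the $\ell_p$ norm of their diameters, and $\OPT$ denotes the least possible cost. The reduction of~\cite{CKLV} works for every rule, and in both directions.

\begin{lemma}\label{lem:reduction}
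A $\gamma$-approximation for fairlet decomposition gives an $O(\gamma)$-approximation for fair clustering, and conversely.
\end{lemma}
\begin{proof}
Split each cluster of a fair clustering into fairlets. A fairlet $Y$ has diameter at most $2\max_{x\in Y}d(x,c(x))$, so the decomposition costs at most twice as much as the clustering.

Next take a decomposition and an unconstrained $k$-clustering, and send each fairlet to the center of one of its points. The result is fair, and it costs at most $b^{1/p}$ times the sum of the two costs. Unconstrained clustering has constant-factor approximations~\cite{Gonzalez,GT}, which proves the first direction. For the converse take $k=n$, where the unconstrained cost is zero.
\end{proof}

It therefore suffices to study decompositions. An algorithm may output any fair sets of bounded size, since these can be split further.

\section{Algorithms}

We start with $k$-median, where wires play no role. We then prove a rounding lemma that settles $k$-center, and reuse it for $k$-means.

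\subsection{Warmup: fair $k$-median}

Suppose first that $\Gamma$ is cyclic. Let $w$ be the least value of $\sum_{xy}d(x,y)\|f_{xy}\|$ over flows $f$ with divergence $a$. Here $\|\cdot\|$ is the absolute value if $\Gamma=\Z$, and the indicator of being nonzero otherwise. Flows and forests may pass through all locations of the original input. Then $w=O(\OPT)$, and moving one point by distance $\delta$ changes $w$ by $O(\delta)$.

\begin{lemma}\label{lem:cyclic}
If $\Gamma$ is cyclic, one can efficiently partition $X$ into fair sets of size $O(1)$ and total diameter $O(w)$.
\end{lemma}
\begin{proof}
The components of the support of an optimal flow are fair. So (F1) gives a forest of length at most $2w$ with fair components.

If $\Gamma$ is finite, a \emph{block} is a set of $|\Gamma|$ points with the same label. If $\Gamma=\Z$, let $q$ be the least common multiple of the nonzero labels. A block is then a set of $q/|i|$ points with label $i\ne0$, or a single point with label $0$.

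In each tree, list the points of each label along an Euler tour and cut the list into blocks. The $O(1)$ points left over in the tree form one more set. In the finite case all these sets are fair. For $\Z$, the leftover sum is a bounded multiple of $q$. Since the tree is fair, we can cancel it by adding $O(1)$ blocks of the opposite sign from the same tree. In both cases the total diameter is $O(w)$.

For $\Z$ it remains to pair up the blocks with sums $q$ and $-q$. Moving every set onto one of its points leaves a flow of cost $O(w)$. That flow gives a fractional perfect matching between positive and negative blocks. Hence the cheapest perfect matching costs $O(w)$, and we merge the matched blocks.
\end{proof}

\begin{theorem}\label{thm:median}
For every rule, fair $k$-median has a polynomial-time constant-factor approximation.
\end{theorem}
\begin{proof}
Write $\Gamma$ as a direct sum of cyclic groups. Each coordinate has flow cost $O(\OPT)$. Apply Lemma~\ref{lem:cyclic} to the first coordinate. Replace each resulting set by one point, placed at one of its members and carrying the sum of its labels. The new labels lie in a fixed finite set and have first coordinate zero. The flow costs of the other coordinates are still $O(\OPT)$.

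Repeat for each coordinate. The final sets are fair and have bounded size. By the triangle inequality their total diameter is $O(\OPT)$.
\end{proof}

\subsection{Fair $k$-center}

In this subsection the rule is weakly distributive. Consider a multigraph in which each edge $e$ has a type $\tau(e)$. Call a flow \emph{integral} if its value on each edge $e$ lies in $H_{\tau(e)}$, and \emph{real} if it lies in $V_{\tau(e)}$. Weak distributivity enters only through the next lemma.

\begin{lemma}\label{lem:short}
Given an integral flow $z$ and a real flow $f$ with $\dv\bar z=\dv f$, one can efficiently find an integral flow $z'$ with $\dv z'=\dv z$ and $\|\bar z'_e-f_e\|=O(1)$ on every edge.
\end{lemma}
\begin{proof}
Take the basis of Lemma~\ref{lem:lattice}. Choose $g_j\in\Gamma$ whose image is a positive multiple of $v_j$. If $v_j\in V_\tau$, some positive multiple of $g_j$ lies in $H_\tau$. After scaling, we may therefore assume that $\bar g_j=v_j$ and that $g_j\in H_\tau$ whenever $v_j\in V_\tau$.

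The $j$th coordinate of $\bar z-f$ is a scalar circulation, supported on the edges with $v_j\in V_{\tau(e)}$. By flow integrality, we can round each of its values up or down to obtain an integer circulation $c^j$. Put $z'=z-\sum_jc^jg_j$.
\end{proof}

To turn flows into movements of points, we need spare points with the right labels. The following construction supplies them.

\begin{lemma}[Hubs]\label{lem:hubs}
Given $r>0$ and an integer $N$, one can efficiently find \emph{hubs} $h\in X$, a \emph{core} $C_h\subseteq X$ for each hub, and a \emph{home} hub for each point, such that:
\begin{itemize}
\item[(a)] every point is within distance $30\cdot11^{|A|N}r$ of its home;
\item[(b)] every point within distance $r$ of $C_h$ has home $h$;
\item[(c)] if $d(x,y)\le r$ and $x,y$ have different homes $h,h'$, then every label that occurs in $B(x,2r)$ occurs at least $N$ times in each of $C_h$ and $C_{h'}$.
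\end{itemize}
\end{lemma}
\begin{proof}
Count each label in $B(x,\rho)$, truncating the counts at $N$. As $\rho$ grows, this vector changes at most $|A|N$ times. So for some $\rho_x=3\cdot11^jr$ with $j\le|A|N$, it is the same at $\rho_x$ and at $11\rho_x$. Every label in $B(x,11\rho_x)\setminus B(x,\rho_x)$ then occurs at least $N$ times in $B(x,\rho_x)$.

Scan the points by nonincreasing $\rho_x$. Make $x$ a hub unless it is within $10\rho_h$ of an earlier hub $h$. Let $C_h=B(h,\rho_h)$. The balls $B(h,2\rho_h)$ are disjoint; give their points the home $h$. Give every other point any home $h$ within distance $10\rho_h$. This proves (a) and (b).

In (c), we have $d(y,h)>2\rho_h$ and $d(x,h)\le10\rho_h$. As $\rho_h\ge3r$, it follows that $B(x,2r)\subseteq B(h,11\rho_h)\setminus C_h$. The same holds for $h'$, because $d(x,h')>2\rho_{h'}$ and $d(y,h')\le10\rho_{h'}$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
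Let $r>0$, and suppose that:
\begin{itemize}
\item[(R1)] every point lies in a fairlet of diameter at most $r$;
\item[(R2)] each point $x$ can be assigned fractionally to points of $B(x,r)$, so that the weighted sum of the vectors $\bar a(x)$ received by each point is zero;
\item[(R3)] there is a flow with divergence $a$ on the pairs $xy$ with $d(x,y)\le r$, whose value on $xy$ lies in the subgroup generated by the labels in $B(x,r)$.
\end{itemize}
Then a fairlet decomposition with diameters $O(r)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:hubs} with a constant $N$ chosen below. Call two hubs \emph{adjacent} if they are the homes of two points within distance $r$.

\emph{Step 1: a graph of bounded degree.}
For each type $\tau$, join two adjacent hubs if every label of $\tau$ occurs at least $N$ times in both cores. Take a spanning forest of this graph and apply (F2). Let $G$ be the union of the resulting forests, each edge keeping its type. Its degrees are at most $3T$, where $T$ is the number of types. For a label $i$, let $G_i$ consist of all hubs and of the edges whose type contains $i$.

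Suppose that $d(x,y)\le r$ and that $i$ occurs in $B(x,r)$. By (R1), some fairlet inside $B(x,2r)$ contains the label $i$. By (c),
\begin{equation}\label{eq:conn}
\text{the homes of $x$ and $y$ lie in the same component of $G_i$.}
\end{equation}

\emph{Step 2: two flows.}
Let $n_i(h)$ be the number of points with label $i$ and home $h$. Write the values of the flow in (R3) as integer combinations of nearby labels, and reroute each term using \eqref{eq:conn}. This shows that $\sum_in_i\,i$ is the divergence of an integral flow on $G$.

Compute the assignment in (R2) by linear programming, and forward everything a point receives to its home. Let $\nu_i(h)$ be the amount of label $i$ now at $h$. Then $\sum_i\nu_i(h)\bar i=0$. By (b), the core $C_h$ is assigned entirely to $h$. By \eqref{eq:conn}, $\nu_i$ and $n_i$ have the same total on every component of $G_i$.

These totals are integers. Taking fractional parts of subtree sums in a spanning forest of $G_i$ therefore gives a scalar flow $f^i$, with $|f^i_e|<1$, such that $n'_i=\nu_i+\dv f^i$ is integer valued. Put $D=\sum_in'_i\,i$. Since $n'_i-n_i$ is the divergence of an integer flow on $G_i$, the function $D$ is the divergence of an integral flow. We can find one by solving linear equations over the integers~\cite{KB}. Moreover, $\bar D$ is the divergence of the real flow $\sum_if^i\,\bar i$, whose values are bounded.

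\emph{Step 3: moving the points.}
By Lemma~\ref{lem:short}, $D=\dv z'$ for an integral flow $z'$ whose values have bounded images. Only finitely many elements of $\Gamma$ have images within this bound. So we can write $z'=\sum_ik^i\,i$, where $k^i$ is an integer flow on $G_i$ and $|k^i_e|\le K$. The constant $K$ depends on the rule but not on $N$. The integers
\[
n''_i=n'_i-\dv k^i=\nu_i-\dv(k^i-f^i)
\]
satisfy $\sum_in''_i(h)\,i=0$ in $\Gamma$ at every hub $h$.

Choose $N=3T(K+1)$. The flow $k^i-f^i$ takes at most $N$ units out of any hub. Every hub on an edge of $G_i$ has at least $N$ core points with label $i$. We can thus realize this flow by reassigning fractions of core points to neighbors in $G$. The result is a fractional assignment of points to hubs, within distance $O(r)$, with the integer counts $n''_i(h)$. By flow integrality there is an integral assignment with the same counts and the same distance bound. Each hub receives a fair set, which we split into fairlets.
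\end{proof}

\begin{theorem}\label{thm:center}
For every weakly distributive rule, fair $k$-center has a polynomial-time constant-factor approximation.
\end{theorem}
\begin{proof}
If $\OPT=0$, the points at each location form a fair set. Otherwise (R1)--(R3) hold for $r=\OPT$: send each point, and its label, to a fixed member of its optimal fairlet. Run the algorithm of Lemma~\ref{lem:round} for every positive distance $r$, and keep the best valid output.
\end{proof}

\subsection{Fair $k$-means}

Now let $1<p<\infty$ and let the rule be distributive. We build a graph $G$ on $X$ that has bounded degree and satisfies $\sum_{xy\in G}d(x,y)^p=O(\OPT^p)$. We then apply Lemma~\ref{lem:round} in the hop metric of $G$. The graph has three parts.

\para{A cover by fairlets}
Give each of the $O(n^b)$ fairlets a cost equal to the $p$th power of its diameter. Compute a cheapest fractional partition of $X$ into fairlets and multiply it by $b+1$. We round it by the method of Beck and Fiala~\cite{BF}. The points lying in more than $b$ fairlets of non-integer weight are fewer than those fairlets. So we can change the non-integer weights, preserving the coverage of these points and not increasing the cost, until one more weight becomes an integer. Once a point is no longer protected in this way, its coverage changes by less than $b$.

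We end with a family of fairlets, of cost at most $(b+1)\OPT^p$, that covers each point at least once and at most $2b+1$ times. Make each of them a clique of $G$. For every $x$ fix one such fairlet $F_x\ni x$, with subgroup $H_x$ and span $V_x$.

\para{Matchings}
Scale the basis of Lemma~\ref{lem:lattice} so that all vectors $\bar a(x)$ have integer coordinates $a_j(x)$. For each $j$, give $x$ exactly $|a_j(x)|$ tokens with the sign of $a_j(x)$. Add to $G$ a perfect matching between positive and negative tokens that is cheapest under the costs $d^p$. Matching inside the optimal fairlets shows that it costs $O(\OPT^p)$.

\para{Forests}
For each irreducible $J_k$ of $\LL$, let $X_k=\{x:J_k\subseteq H_x\}$. Points outside $X_k$ have labels in $M_k$. So every optimal fairlet meets $X_k$ in a set that sums to zero in $\Gamma/M_k$. By (F1) and (F2), we find a forest on $X_k$ of degree at most $3$ and cost $O(\OPT^p)$ whose components sum to zero in $\Gamma/M_k$. Add it to $G$.

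\medskip
For the rest of this subsection, balls refer to the hop metric of $G$, and different components of $G$ are treated separately. The cover gives (R1).

\begin{lemma}\label{lem:R3}
Condition (R3) holds for $r=1$.
\end{lemma}
\begin{proof}
Start with the residual $D=a$. We send group elements along edges until $D=0$. For $k=s,\dots,0$ we maintain two invariants:
\begin{itemize}
\item[(1)] $D(x)$ lies in the sum of those $J_i\subseteq H_x$ with $i\le k$;
\item[(2)] for every $i$, the sum of $D$ over each component of $G[X_i]$ lies in $M_i$.
\end{itemize}
Both hold at the start, with $k=s$.

In step $k$, write $D(x)=u(x)+D'(x)$ for each $x\in X_k$, where $u(x)\in J_k$ and $D'(x)$ satisfies (1) for $k-1$. In each component of $G[X_k]$, send all the $u(x)$ to one vertex. Each $D'(x)$ lies in $M_k$, so by (2) the total that arrives lies in $J_k\cap M_k$. By Lemma~\ref{lem:lattice}, (1) now holds for $k-1$.

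Invariant (2) is preserved too. If $J_i\subseteq J_k$, the edges we used lie in $G[X_i]$. Otherwise the elements we sent lie in $J_k\subseteq M_i$.

At the end $D=0$. Everything sent along an edge $xy$ lies in $H_x$, which is generated by labels in $B(x,1)$.
\end{proof}

The matchings balance each coordinate separately, whereas (R2) must balance all of them with one assignment. We close this gap by smoothing a dual solution. Write $\osc(g,S)=\max_Sg-\min_Sg$.

\begin{lemma}[Smoothing]\label{lem:smooth}
For every $\epsilon>0$ there is an $R=R(m,\epsilon)$ with the following property. For every $\lambda:X\to\R^m$ there is a $\mu:X\to\R^m$ such that $\mu(x)$ lies in the convex hull of $\lambda(B(x,R))$, and
\[
|\mu_j(x)-\mu_j(y)|\le\epsilon\,\osc(\lambda_j,B(x,R))
\qquad\text{for all edges $xy$ and all $j$.}
\]
\end{lemma}
\begin{proof}
Put $S_m=0$. For $j=m,\dots,1$ put $R_j=\lceil(2S_j+1)/\epsilon\rceil$ and $S_{j-1}=S_j+R_j$. Let $R=2S_0+1$.

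Starting from $\lambda^0=\lambda$, define
\[
\lambda^j(x)=\frac1{R_j}\sum_{t=0}^{R_j-1}\lambda^{j-1}(h_t(x)),
\]
where $h_t(x)$ maximizes the $j$th coordinate of $\lambda^{j-1}$ over $B(x,t)$. For an edge $xy$ we have $B(y,t)\subseteq B(x,t+1)$. The sums therefore telescope:
\[
\lambda^j_j(y)-\lambda^j_j(x)\le\frac{\osc(\lambda^{j-1}_j,B(x,R_j))}{R_j}\le\frac{\osc(\lambda_j,B(x,S_0))}{R_j}.
\]
Let $\mu=\lambda^m$. Then $\mu(x)$ is an average of $\lambda$ over $B(x,S_0)$. Also $\mu_j(x)$ and $\mu_j(y)$ are averages of $\lambda^j_j$ over $B(x,S_j)$ and $B(y,S_j)$. Any point of the first ball is joined to any point of the second by a walk of at most $2S_j+1$ edges inside $B(x,S_j+1)$. Summing the displayed bound along such walks proves the claim.
\end{proof}

\begin{lemma}\label{lem:R2}
Condition (R2) holds for some $r=O(1)$.
\end{lemma}
\begin{proof}
Let $\epsilon$ be a small constant, and let $r=R+1$. By linear programming duality, it suffices to prove for every $\lambda:X\to\R^m$ that $\sum_x\eta(x)\ge0$, where
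\[
\eta(x)=\max_{h\in B(x,r)}\langle\lambda(h),\bar a(x)\rangle .
\]
Inner products are taken in the coordinates $a_j$. Take $\mu$ from Lemma~\ref{lem:smooth}, and put
\[
g(x)=\eta(x)-\langle\mu(x),\bar a(x)\rangle\ge0,
\qquad
\omega(x)=\sum_{j:\,v_j\in V_x}\osc(\lambda_j,B(x,R)).
\]
Below, $c$ and $C$ are positive constants that do not depend on $\epsilon$.

The set $F_x$ is fair and is a clique. So for all $h,h'\in B(x,R)$,
\[
\sum_{y\in F_x}\eta(y)\ge\sum_{y\in F_x}\max\{\langle\lambda(h),\bar a(y)\rangle,\langle\lambda(h'),\bar a(y)\rangle\}
=\frac12\sum_{y\in F_x}|\langle\lambda(h)-\lambda(h'),\bar a(y)\rangle|.
\]
Each $v_j\in V_x$ is a linear combination of these $\bar a(y)$. Hence $\sum_{y\in F_x}\eta(y)\ge c\,\omega(x)$. These vectors also vanish in every coordinate $j$ with $v_j\notin V_x$, so
\[
\sum_{y\in F_x}\langle\mu(y),\bar a(y)\rangle=\sum_{y\in F_x}\langle\mu(y)-\mu(x),\bar a(y)\rangle\le C\epsilon\,\omega(x).
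\]
Each $y$ lies in $F_x$ for at most $b(2b+1)$ points $x$. Therefore
\[
\sum_yg(y)\ge\frac{c-C\epsilon}{b(2b+1)}\sum_x\omega(x).
\]
Finally, $\sum_x\mu_j(x)a_j(x)$ is the sum of $\mu_j(x)-\mu_j(y)$ over the edges $xy$ of the $j$th matching, where $a_j(x)>0$ and hence $v_j\in V_x$. It follows that $\sum_x\langle\mu(x),\bar a(x)\rangle\ge-C\epsilon\sum_x\omega(x)$. Adding the last two bounds gives $\sum_x\eta(x)\ge0$ when $\epsilon$ is small enough.
\end{proof}

\begin{theorem}\label{thm:means}
For every distributive rule and every $1<p<\infty$, fair $\ell_p$ clustering has a polynomial-time constant-factor approximation.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:round}, \ref{lem:R3} and~\ref{lem:R2} give a decomposition whose fairlets have hop diameter at most a constant $Q$. The true diameter of a fairlet is at most $Q$ times the length of the longest edge within $Q$ hops of it. Charge the fairlet to that edge. Since $G$ has bounded degree, each edge is charged $O(1)$ times. The $p$th power of the cost is therefore $O(\sum_{xy\in G}d(x,y)^p)=O(\OPT^p)$.
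\end{proof}

\subsection{Hardness}

We now show that both distributivity assumptions are necessary. Suppose that \eqref{eq:dist} fails for $U,U',U''\in\LL$. Put
\[
U_1=U\cap(U'+U''),\quad U_2=U',\quad U_3=U'',\quad U_0=(U\cap U')+(U\cap U''),\quad W=U_1/U_0 .
\]
Then $W\ne0$. If \eqref{eq:dist} also fails for the spans, then $W$ is infinite. Fix $u_1\in U_1$ with nonzero class $w_0\in W$. When $W$ is infinite, choose it so that some homomorphism $\chi:W\to\Z$ has $\chi(w_0)=1$. Fix $u_2\in U_2$ and $u_3\in U_3$ with $u_1+u_2+u_3=0$.

\para{Wires and links}
A \emph{wire} of type $\tau$ and resolution $L\ge 12$ is a path of length $1$ between two \emph{junctions}, divided into $L$ equal edges. Each inner vertex holds $c_0$ copies of the fairlet $\tau$, where $c_0$ is a large constant.

A \emph{link} for $H_\tau$ is a wire of type $\tau$. A link for a sum of two subgroups is the parallel composition of their links, and a link for an intersection is the series composition. Consider integral flows that are conserved at the inner junctions of a link. By induction, the values they can pass from one end to the other are exactly the elements of its subgroup. The nonzero subgroups $U_1,U_2,U_3$ have links with $O(1)$ wires.

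\para{The instance}
Let $P\xi=t$ be a linear system with integer entries of absolute value at most $2$ and no zero column.

For each column $j$, make a ring of $2\sum_e|P_{ej}|$ junctions, marked $+$ and $-$ alternately. Join consecutive ones alternately by links for $U_2$ and for $U_3$.

For each row $e$, make two junctions $e^+$ and $e^-$. They hold $O(1)$ points whose labels sum to $-t_eu_1$ and to $t_eu_1$, respectively. All other junctions are empty. Using links for $U_1$, join $e^+$ to $|P_{ej}|$ junctions of ring $j$ that are marked with the sign of $P_{ej}$. Join $e^-$ to equally many with the opposite mark. Each ring junction is used exactly once, so it has one link of each of the three kinds.

Distances are lengths of shortest paths. The whole instance is fair.

\begin{lemma}\label{lem:yes}
Suppose that $P\xi=t$ has a solution with entries in $\{0,\pm1\}$. Then the points at every vertex can be made fair by moving some points along one edge each. A wire of resolution $L$ moves $O(L)$ points, and the links at ring $j$ move none if $\xi_j=0$.
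\end{lemma}
\begin{proof}
Let each junction of ring $j$ with mark $\pm$ send $\pm\xi_ju_i$ into its link for $U_i$, for $i=1,2,3$. This is consistent along the ring. It gives an integral flow whose divergence at each junction is the sum of the labels there, and whose wire values come from a fixed finite set.

Consider a wire carrying $g\ne0$. If $c_0$ is large enough, the points at each inner vertex split into a part with sum $g$ and a part with sum $-g$. Move every part with sum $g$ one edge forward. At the first inner vertex, also move the other part one edge back. The inner vertices remain fair, and the two ends receive $-g$ and $g$.
\end{proof}

\begin{lemma}\label{lem:no}
A decomposition with diameters at most $\delta<1/3$ yields elements $\xi_j\in W$ with $P\xi=tw_0$. If $\xi_j\ne0$, then every $U_1$-link at ring $j$ has a wire in whose middle third each edge is crossed by a fairlet. If $W$ is infinite and all resolutions equal $L$, then $|\chi(\xi_j)|=O(\delta L+1)$.
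\end{lemma}
\begin{proof}
Cut a wire of type $\tau$ at an edge in its middle third. Every fairlet that crosses the cut consists of inner points of this wire. Define the flow on the wire as the sum of the labels that these fairlets have on the tail side of the cut. It lies in $H_\tau$ and is a sum of $O(\delta L+1)$ labels. It does not depend on the chosen edge, because each inner vertex holds a fair set. In particular, if it is nonzero then every such edge is crossed.

The cuts divide the instance into one region per junction. Fairlets inside a region sum to zero. So the divergence at each junction is the sum of the labels it holds.

At a ring junction $v$, the three outflows $\phi_i(v)\in U_i$ therefore sum to zero. If a $U_2$-link joins $v$ and $v'$, then $\phi_2(v)+\phi_2(v')=0$, and so
\[
\phi_1(v)+\phi_1(v')=-\phi_3(v)-\phi_3(v')\in U_1\cap U_3\subseteq U_0 .
\]
The same conclusion holds for a $U_3$-link. Hence on ring $j$ the class of $\phi_1(v)$ in $W$ is $\pm\xi_j$ for a single $\xi_j$, with the sign given by the mark of $v$. The divergence at $e^+$ now gives row $e$ of $P\xi=tw_0$. The other claims follow from the first paragraph.
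\end{proof}

In $\mathrm{GapCVP}_\infty$ with gap $g$, we are given an integer matrix $E$ with independent columns, an integer vector $y$ and an integer $\Delta\ge1$. We must distinguish $\min_x\|Ex-y\|_\infty\le\Delta$ from $\min_x\|Ex-y\|_\infty>g\Delta$, where $x$ ranges over integer vectors. Dinur~\cite{Dinur} proved that this is NP-hard for some $g=\sigma^{\Omega(1/\log\log\sigma)}$. Here $\sigma$ may be taken to be the input length, which in her instances is polynomial in the dimension.

\begin{theorem}\label{thm:hardcenter}
If the rule is not weakly distributive, then fair $k$-center is NP-hard to approximate within $n^{c/\log\log n}$ for some $c>0$. Moreover, an $n^{1-\epsilon}$-approximation for any $\epsilon>0$ would solve $\mathrm{GapCVP}_\infty$ with a polynomial gap in polynomial time.
\end{theorem}
\begin{proof}
We first rewrite $Ex-e=y$ with small numbers. Express each $x_j$ by polynomially many signed binary digits; this suffices for a yes instance, by Cramer's rule. Express each $e_i$ by signed binary digits of weights $2^l\le\Delta$. Let $N$ be the number of these digit unknowns.

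For each resulting equation $\sum_v\alpha_v\xi_v=\beta$, expand $\alpha_v$ and $\beta$ into signed binary digits $\alpha_{vl}$ and $\beta_l$. Replace the equation by
\[
\sum_v\alpha_{vl}\xi_v+\kappa_l-2\kappa_{l+1}=\beta_l\qquad\text{for all }l,
\]
with the first and last carries set to zero. If all $|\xi_v|\le1$, then by induction the carries are integers with $|\kappa_l|\le N+1$. So we write each carry as a sum of $N+1$ new unknowns.

The resulting system $P\xi=t$ has polynomial size. A yes instance has a solution with entries in $\{0,\pm1\}$. In a no instance, every integer solution has an entry larger than $g/2$ in absolute value, since the digit weights of each $e_i$ sum to at most $2\Delta$.

Build the instance with resolution $L=\Theta(g)$, so that $n\le\sigma^{O(1)}g$. In the yes case, $\OPT\le2/L$ by Lemma~\ref{lem:yes}. In the no case, applying $\chi$ to the solution from Lemma~\ref{lem:no} shows that $\OPT=\Omega(1)$. The gap is $\Omega(g)$, and Dinur's theorem gives the first claim. For the second, take $g=\sigma^C$ with $C$ so large that $n^{1-\epsilon}=o(g)$.
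\end{proof}

The second claim is nearly tight. The components of the graph that joins points within distance $\OPT$ are fair, which gives an $O(n)$-approximation for every rule.

For finite $p$ we use the following theorem of Bellare et al.~\cite{BGLR}, in the form stated in~\cite{ABSS}. For every constant $g$, it is NP-hard to distinguish set systems that have an exact cover by $K$ sets from those in which every cover needs at least $gK$ sets.

\begin{theorem}\label{thm:hardmeans}
If the rule is not distributive and $1<p<\infty$, then fair $\ell_p$ clustering is NP-hard to approximate within any constant.
\end{theorem}
\begin{proof}
Let $P$ be the element--set incidence matrix, and let $t$ be the all-ones vector. At each ring, designate one $U_1$-link and give its wires resolution $L$, where $L^{p-1}\ge gK$. Give all other wires resolution $L'$, where $(L'/L)^{p-1}$ is at least the number of wires. Since $p>1$ is fixed, the instance has polynomial size.

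Given an exact cover by $K$ sets, apply Lemma~\ref{lem:yes}. The diameter of each resulting fairlet is at most twice the longest move of one of its points. A wire of resolution $L$ thus contributes $O(L^{1-p})$ to the sum of $p$th powers. Only $K$ designated links are used, and all other wires together contribute $O(L^{1-p})$. Hence $\OPT^p=O(KL^{1-p})$.

Now suppose that every cover needs at least $gK$ sets. A single fairlet of diameter at least $1/3$ contributes at least $3^{-p}\ge3^{-p}gKL^{1-p}$. If there is no such fairlet, Lemma~\ref{lem:no} gives $\xi$ with $P\xi=tw_0$. As $w_0\ne0$, the support of $\xi$ is a cover. So at least $gK$ wires of resolution $L$ have all their middle edges crossed. The crossing fairlets of such a wire lie inside it. They have total diameter $\Omega(1)$, and each has diameter at least $1/L$, so they contribute $\Omega(L^{1-p})$. In both cases $\OPT^p=\Omega(gKL^{1-p})$. The hidden constants do not depend on $g$, which is arbitrary.
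\end{proof}

\section{Examples}\label{sec:examples}

We apply the classification to some concrete rules. All target shares below are fixed rationals in $(0,1)$.

\para{One attribute}
Exact shares for disjoint groups give a single type of fairlet. A prescribed average of one numerical attribute gives subgroups of $\Z$, which always satisfy \eqref{eq:dist}. Both rules admit constant factors for every $p$.

\para{Two binary attributes}
The four labels satisfy $a_{00}+a_{11}=a_{01}+a_{10}$. A fairlet with at least three distinct labels therefore generates the same group as all four. Any other fairlet uses one of the two diagonals of the square. Two subgroups of a group, together with the group itself, generate a distributive lattice. So every choice of shares admits a constant factor for every $p$.

\para{Three binary attributes}
Suppose that three overlapping groups must each form the same share $\pi$ of every cluster. The four labels on which the first two attributes agree are the support of a fair set, and they span the plane $z_1=z_2$. This plane is thus a sum of fairlet spans. So are the planes $z_1=z_3$ and $z_2=z_3$. Any two of these planes sum to $\R^3$ and meet in the same line, so \eqref{eq:dist} fails. Both hardness theorems apply.

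The same lower bounds hold if each group need only form \emph{at least} a share $\pi$. In our instances the overall shares equal $\pi$, which forces equality in every cluster. Thus additive violations cannot be removed from the $k$-center and $k$-means results of~\cite{Bera} unless $\mathrm P=\mathrm{NP}$, even for three groups and fixed bounds.

\para{Generic shares}
Take any fixed number $m$ of binary attributes. Suppose that the vector of shares lies on no hyperplane spanned by vertices of $\{0,1\}^m$. Then every fairlet spans $\R^m$, and fair $k$-center has a constant-factor approximation.

\para{A rule that separates $k$-center from $k$-means}
Take two numerical attributes that must average to zero, with the labels
\[
(1,0),\ (2,0),\ (0,1),\ (0,2),\ (-1,-1),\ (-1,-2),\ (-2,-1).
\]
No two labels point in opposite directions, so every fairlet spans $\R^2$ and Theorem~\ref{thm:center} applies. Now consider the fairlets
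\[
\{(2,0),(0,1),(-2,-1)\},\quad\{(1,0),(0,2),(-1,-2)\},\quad\{(2,0),(0,2),(-1,-1),(-1,-1)\}.
\]
They generate the three subgroups of index two in $\Z^2$. These violate \eqref{eq:dist}, so Theorem~\ref{thm:hardmeans} applies.

\section{Conclusions}

For exact notions of fairness, the algebra of the fairlets decides whether fair clustering has a constant-factor approximation. Whenever any efficient algorithm achieves one, so does the two-step method of finding fairlets and then clustering them.

Two questions remain. The first is how the best ratio depends on the rule. The second concerns rules given by inequalities. Our lower bounds apply to such a rule whenever forcing some of its inequalities to be tight leaves a hard exact rule, but we do not have a full classification.

\end{document}
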